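# A lexicographic rule for degenerate semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A degenerate semidefinite program can be solved exactly by adding $\varepsilon B$ to its linear matrix inequality and letting $\varepsilon$ tend to zero, provided that $B$ and the objective function are generic with respect to the input. In linear programming, one lexicographic perturbation serves all inputs. We ask whether semidefinite programming has such a rule.

If only the constant matrix is perturbed, we prove that a rule exists and that its least degree in $\varepsilon$ is $\Theta(m^4)$, where $m$ is the matrix size. Pure powers of $\varepsilon$, as used in linear programming, need exponential degree. If all the matrices may be perturbed, we give an explicit rule of polynomial size. It makes every pencil regular and every set of critical points finite, with no genericity assumption. The proof rests on an inequality for pairs of matrices whose product is zero.

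*Keywords:* Semidefinite programming, Symbolic perturbation, Determinantal varieties, Homotopy

## 1. Introduction

Consider symmetric matrices $A_0,\dots,A_n$ of size $m\ge 2$, the pencil $A(x)=A_0+x_1A_1+\dots+x_nA_n$, and a linear form $\ell(x)=\ell_1x_1+\dots+\ell_nx_n$. Real data of this kind define the semidefinite program (SDP)

$$\inf\ \ell(x)\quad\text{s.t.}\quad x\in\mathscr S(A)=\{x\in\mathbb R^n: A(x)\succeq0\}.\tag{1.1}$$

Henrion, Naldi and Safey El Din (2021) solve (1.1) exactly for arbitrary $A$. They compute the critical points of $\ell$ on the rank strata of $A+\varepsilon B$ and take their limits as $\varepsilon\to0$. The matrix $B$ and the form $\ell$ must avoid hypersurfaces that depend on $A$ and are not computed.

Linear programming needs no such choice. Adding $\varepsilon^i$ to the $i$-th inequality removes the degeneracy of every system of $m$ inequalities (Charnes, 1952). This suggests the following question.

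> Is there one perturbation, fixed in advance, that removes the degeneracy of every pencil of size $m$? What degree must it have, and can it be written down?

### 1.1. State of the art

Generic SDPs are nondegenerate (Alizadeh, Haeberly and Overton, 1997), and their critical points were counted by Nie, Ranestad and Sturmfels (2010). Exact algorithms based on this structure assume generic input (Henrion, Naldi and Safey El Din, 2016; Naldi, Safey El Din, Taylor and Wang, 2025), or a generic perturbation as above. Kolmogorov, Naldi and Zapata (2024) certify degenerate instances starting from an approximate solution. The recent preprint arXiv:2612.27844 decides feasibility exactly in expected polynomial time for randomly perturbed data.

Deterministic perturbations are standard in computational geometry. Giving each coefficient its own, rapidly growing power of $\varepsilon$ avoids every hypersurface of bounded degree, but the exponents are exponential (Edelsbrunner and Mücke, 1990). Emiris and Canny (1995) use Vandermonde matrices to obtain linear perturbations. Seidel (1998) observes that it is enough to move towards one nondegenerate instance.

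For SDP, the difficulty is to exhibit that instance: a linear space of matrices transversal to every rank stratum. Explicit spaces that *avoid* the strata of low rank are known (Roth, 1991; Forbes and Shpilka, 2012). Transversality to the rank-one stratum of rectangular matrices amounts to the nonvanishing of a hyperdeterminant, for which see the diagonal tensors of Weyman and Zelevinsky (1996). We know of no earlier construction of polynomial size that handles all strata in all dimensions.

### 1.2. Outline of the main contributions

Our results are the following.

- We give an explicit perturbation of $A_0,\dots,A_n$ and $\ell$, depending only on $m$ and $n$. It has degree $m^2+1$ and coefficients of $O(n\log m)$ bits; a variant has degree $2$. For every input it produces a regular pencil with finitely many critical points, whose number with multiplicities is the algebraic degree of SDP (Theorem 6).
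- The perturbed minimizer is unique and converges to a solution of (1.1) whenever the solution set is non-empty and bounded (Theorem 7).
- If only $A_0$ is perturbed, the least degree of a rule valid for all pencils lies between $(1/1024-o(1))\,m^4$ and $(1/16+o(1))\,m^4$ (Theorem 9). If the entries are pure powers of $\varepsilon$, the degree is exponential (Proposition 10).

The main tool is Lemma 1: after the entries are rescaled by $q^{\mp ij}$, two matrices with zero product have nearly disjoint supports. Weights of this kind select the diagonal terms of minors, as in Sturmfels (1990) and Conca (1994). Related degenerations of conormal varieties were studied by Knutson and Zinn-Justin (2019, 2024), in whose work the partial sums used in our proof appear as fluxes. Here we need an estimate that holds for the small weights $ij$ and for finite $q$.

### 1.3. General notation

Let $\mathbb S^m$ be the space of complex symmetric matrices of size $m$. It has dimension $N=\binom{m+1}{2}$ and carries the bilinear form $\langle X,Y\rangle=\operatorname{tr}XY$. We write $\|X\|$ for the largest modulus of an entry. The normal space at $X$ to the manifold of symmetric matrices of the same rank is $\{Y\in\mathbb S^m:XY=0\}$.

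A *critical pair* of $(A,\ell)$ is a solution $(x,Y)\in\mathbb C^n\times\mathbb S^m$ of

$$A(x)Y=0,\qquad \langle A_k,Y\rangle=\ell_k\quad(k=1,\dots,n).\tag{1.2}$$

It has *type* $r$ if $\operatorname{rank}A(x)\le r$ and $\operatorname{rank}Y\le m-r$. The pencil $A$ is *regular* if (1.2) with $\ell=0$ forces $Y=0$.

For $1\le r<m$, the conditions $XY=0$, $\operatorname{rank}X\le r$, $\operatorname{rank}Y\le m-r$ define an irreducible variety $\mathcal N_r\subset\mathbb P^{N-1}\times\mathbb P^{N-1}$ of dimension $N-2$. Its intersection number with $\mathbb P^n\times\mathbb P^{N-n}$ is the *algebraic degree* $\delta(n,m,r)$ (Nie, Ranestad and Sturmfels, 2010).

These notions match those of Henrion, Naldi and Safey El Din (2021). Their incidence varieties are defined by the entries $(i,j)$, $i\ge j$, of $A(x)U$. Here $U$ has size $m\times(m-r)$ and, after reordering indices, has the identity as its top block. Arrange the multipliers of these equations in a matrix $Z$ with $Z_{ij}=0$ for $i<j$, and put $Y=(UZ^T+ZU^T)/2$. For fixed $U$, the map $Z\mapsto Y$ is injective.

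At a point of the incidence variety, the derivative of $\operatorname{tr}(Z^TA(x)U)$ in $x_k$ is $\langle A_k,Y\rangle$. Its derivatives in $U$ vanish if and only if $A(x)Z=0$, that is, $A(x)Y=0$. Thus regularity means that the Jacobian matrices of the incidence equations have full rank. Likewise, finiteness of the critical pairs implies finiteness of the rank-$r$ solutions of the Lagrange systems. These are the properties obtained generically in Sections 3.1 and 3.2 of that paper.

## 2. Preliminaries

Given a real number $q\ge2$, we rescale matrices in two opposite ways:

$$\hat X_{ij}=q^{-ij}X_{ij},\qquad \check Y_{ij}=q^{ij}Y_{ij}.$$

The products $X_{ij}Y_{ij}$ are unchanged.

**Lemma 1.** *Let $X,Y$ be complex matrices of the same format, with $XY^T=0$ and $Y^TX=0$. Then for all $i,j$,*

$$|X_{ij}Y_{ij}|\le 8\,q^{-1/2}\,\|\hat X\|\,\|\check Y\|.$$

*Proof.* We may assume $\|\hat X\|=\|\check Y\|=1$, so that $|X_{il}Y_{kl}|\le q^{(i-k)l}$. Let $\Pi_j$ be the diagonal projector onto the first $j$ coordinates, and put $R=X\Pi_jY^T$. From $Y^TX=0$ we get $R^2=0$. From $XY^T=0$ we get two expressions for each entry:

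$$R_{ik}=\sum_{l\le j}X_{il}Y_{kl}=-\sum_{l>j}X_{il}Y_{kl}.$$

Suppose $d=i-k>0$. Using the first expression for $R_{ik}$ and the second for $R_{ki}$, we find

$$|R_{ik}|\le\sum_{l\le j}q^{dl}\le2q^{dj},\qquad |R_{ki}|\le\sum_{l>j}q^{-dl}\le2q^{-d(j+1)}.$$

Hence $|R_{ik}R_{ki}|\le4q^{-|i-k|}$ whenever $i\ne k$. The equation $(R^2)_{ii}=0$ now gives

$$|R_{ii}|^2\le\sum_{k\ne i}|R_{ik}R_{ki}|\le8\sum_{d\ge1}q^{-d}\le\frac{16}{q}.$$

So every partial sum $\sum_{l\le j}X_{il}Y_{il}$ has modulus at most $4q^{-1/2}$. The product $X_{ij}Y_{ij}$ is a difference of two such sums. ∎

**Definition 2.** A linear subspace $L\subset\mathbb S^m$ is *transversal* if there are no non-zero $X\in L$ and $Y\in L^\perp$ with $XY=0$.

The spaces $0$ and $\mathbb S^m$ are transversal. For the others, Lemma 1 reduces transversality to a condition on minors. Call *positions* the $N$ pairs $e=(i,j)$ with $i\le j$.

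**Lemma 3.** *Let $L_1,\dots,L_k\in\mathbb S^m$ with $0<k<N$. Let $V$ be the $N\times k$ matrix whose columns list the entries of $\hat L_1,\dots,\hat L_k$ by position. Assume that all $k\times k$ minors of $V$ are non-zero and that the ratio of any two has modulus at most $\Delta$. If $q>(4N\Delta)^4$, then the span $L$ of $L_1,\dots,L_k$ is transversal.*

*Proof.* Let $V_e$ be the rows of $V$. For any set $J$ of $k$ positions, Cramer's rule gives

$$V_e=\sum_{f\in J}c_{ef}V_f,\qquad|c_{ef}|\le\Delta.\tag{2.1}$$

Take $X\in L$ and $Y\in L^\perp$ with $\|\hat X\|=\|\check Y\|=1$. The entries of $\hat X$ satisfy the relations (2.1). Hence every set of $k$ positions contains one where $|\hat X_f|\ge1/(N\Delta)$. We can therefore choose $J$ so that $|\hat X_e|\ge1/(N\Delta)$ for all $e\notin J$.

The condition $Y\in L^\perp$ reads $\sum_e\omega_e\check Y_eV_e=0$, where $\omega_e$ is $1$ on the diagonal and $2$ elsewhere. By (2.1),

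$$\omega_f\check Y_f=-\sum_{e\notin J}\omega_ec_{ef}\check Y_e\qquad(f\in J).$$

Thus $|\check Y_e|\ge1/(2N\Delta)$ for some $e\notin J$. At this position,

$$|X_eY_e|\ge\frac1{2N^2\Delta^2}>8q^{-1/2}.$$

Since $X$ and $Y$ are symmetric, Lemma 1 shows that $XY\ne0$. ∎

The next lemma serves for the lower bound of Section 4. Its proof combines Sylvester's apolarity argument with the maximal rank argument of Flanders (1962).

**Lemma 4.** *Let $a\ge2$ and $K\ge4a$ be integers. Consider two homogeneous linear equations in $K$ unknowns, with coefficients in $\mathbb R[\tau]$ of degree less than $a^2$. They have a solution $S(\tau)=\sum_{h=0}^{2a-2}S_h\tau^h$ whose coefficients $S_h\in\mathbb R^K$ are linearly independent.*

*Proof.* Put $d=a-1$. Let $\mathcal K_h$ be the space of complex solutions of degree at most $h$, and let $\kappa_h$ be its dimension, with $\kappa_{-1}=0$. Counting scalar equations gives

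$$\kappa_d>Ka-2(a^2+a)\ge2da.$$

On $\mathcal K_h$, evaluation at $\tau_0\in\mathbb C$ has kernel $(\tau-\tau_0)\mathcal K_{h-1}$. Evaluation at $\infty$, meaning the coefficient of $\tau^h$, has kernel $\mathcal K_{h-1}$. So all evaluations have rank $\kappa_h-\kappa_{h-1}$. This rank does not decrease with $h$, since the images at $\tau_0=0$ are nested. Therefore every evaluation on $\mathcal K_d$ has rank at least $\kappa_d/a>2d$.

Let $\lambda$ be a non-zero linear functional on polynomials of degree at most $2d$, applied to vectors entrywise. We claim that

$$\dim\lambda(\mathcal K_{2d})>2d.\tag{2.2}$$

Consider the symmetric bilinear form $(f,g)\mapsto\lambda(fg)$ on polynomials of degree at most $d$, viewed as binary forms. If its kernel had no common zero on $\mathbb P^1$, it would contain two coprime forms $g_1,g_2$. Every form of degree $2d$ could then be written $f_1g_1+f_2g_2$, and $\lambda$ would be zero.

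Hence some evaluation vanishes on the kernel, and so it equals $g\mapsto\lambda(fg)$ for some $f$ of degree at most $d$. As $f\mathcal K_d\subset\mathcal K_{2d}$, this proves (2.2).

Now choose a real $S\in\mathcal K_{2d}$ whose coefficients span a space $W$ of the largest possible dimension $\rho$. Suppose $\rho\le2d$. Then $\lambda(S)=0$ for some real $\lambda\ne0$. Since $\mathcal K_{2d}$ is spanned by real solutions, (2.2) provides a real $S'\in\mathcal K_{2d}$ with $\lambda(S')\notin W$.

Pick real functionals $\lambda_1,\dots,\lambda_\rho$ such that the $\lambda_i(S)$ form a basis of $W$. For small $\eta\ne0$, the vectors $\lambda_i(S+\eta S')$ and $\lambda(S+\eta S')=\eta\lambda(S')$ are independent. This contradicts the maximality of $\rho$. ∎

## 3. An explicit homotopy for semidefinite systems

In this section $1\le n<N$. When $A_1,\dots,A_n$ are independent, this excludes only the trivial case in which the pencil parametrizes all of $\mathbb S^m$.

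### 3.1. Description

Number the positions from $1$ to $N$ by $\nu_{ij}=\nu_{ji}=i+\binom j2$ for $i\le j$. Define the pencil $G_q$ by

$$G_q(x)_{ij}=q^{ij}\left(1+\nu_{ij}x_1+\nu_{ij}^2x_2+\dots+\nu_{ij}^nx_n\right).$$

The rule is

$$\boxed{\,A^\varepsilon(x)=A(x)+\varepsilon I+\varepsilon\,G_\varepsilon(x),\qquad \ell^\varepsilon(x)=\ell(x)+\varepsilon x_n.\,}\tag{3.1}$$

It has degree $m^2+1$ in $\varepsilon$, and the added coefficients are integers bounded by $N^n$. A variant of degree $2$, with integer coefficients of $O(m^6\log m)$ bits, is

$$A^\varepsilon(x)=A(x)+\varepsilon I+\varepsilon^2G_{q_0}(x),\qquad \ell^\varepsilon(x)=\ell(x)+\varepsilon x_n,\qquad q_0=N^{6N^2}.\tag{3.2}$$

The statements below hold for both rules. We prove their algebraic properties by letting $\varepsilon\to\infty$, and then use these properties near $\varepsilon=0$.

### 3.2. Regularity and critical points

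To a pair $(A,\ell)$ we attach the spaces

$$\Lambda_0=\Big\{\sum_{k=1}^nx_kA_k:\ell(x)=0\Big\},\quad \Lambda_1=\operatorname{span}(A_1,\dots,A_n),\quad \Lambda_2=\operatorname{span}(A_0,\dots,A_n).$$

**Proposition 5.** *Assume that $A_0,\dots,A_n$ are independent, that $\ell\ne0$, and that $\Lambda_0,\Lambda_1,\Lambda_2$ are transversal. Then $A$ is regular, and $(A,\ell)$ has finitely many critical pairs. Each has a type $r\in\{1,\dots,m-1\}$, and exactly $\delta(n,m,r)$ have type $r$, counted with intersection multiplicities.*

*Proof.* Suppose $A(x)Y=0$ and $Y\in\Lambda_1^\perp$. Taking the trace gives $\langle A_0,Y\rangle=0$, so $Y\in\Lambda_2^\perp$. Since $A(x)$ is a non-zero element of $\Lambda_2$, we get $Y=0$. Thus $A$ is regular.

Consider the projective variety

$$\Gamma=\{([X],[Y])\in\mathbb P(\Lambda_2)\times\mathbb P(\Lambda_0^\perp):XY=0\}.$$

For a point of $\Gamma$, write $X=x_0A_0+\dots+x_nA_n$. There is a scalar $y_0$ with $\langle A_k,Y\rangle=y_0\ell_k$ for $k=1,\dots,n$. Taking the trace gives

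$$x_0\langle A_0,Y\rangle+y_0\,\ell(x)=0.$$

If $y_0=0$, then either $x_0=0$ or $\langle A_0,Y\rangle=0$. The first case contradicts the transversality of $\Lambda_1$, and the second that of $\Lambda_2$. So $y_0\ne0$. If $x_0=0$, it follows that $\ell(x)=0$, which contradicts the transversality of $\Lambda_0$.

Hence $\Gamma$ lies in the affine chart $x_0=y_0=1$. Being projective, it is finite. In this chart it is exactly the set of critical pairs. Both matrices of a pair are non-zero and their ranks add up to at most $m$, so the pair has a type between $1$ and $m-1$.

The pairs of type $r$ form the intersection of $\mathcal N_r$ with $\mathbb P(\Lambda_2)\times\mathbb P(\Lambda_0^\perp)\cong\mathbb P^n\times\mathbb P^{N-n}$. This intersection is finite, so its total multiplicity is $\delta(n,m,r)$. ∎

**Theorem 6.** *Let $A$ be any complex pencil of size $m$ in $n$ variables, and let $\ell$ be any linear form, possibly zero. For all $\varepsilon\in\mathbb C$ outside a finite set, the conclusions of Proposition 5 hold for $(A^\varepsilon,\ell^\varepsilon)$.*

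*Proof.* The values of $\varepsilon$ satisfying the hypotheses of Proposition 5 form a constructible subset of $\mathbb C$. Such a set is finite or has finite complement. It is therefore enough to verify the hypotheses for all large real $\varepsilon$.

For such $\varepsilon$ we have $\ell_n+\varepsilon\neq0$. The spaces $\Lambda_2,\Lambda_1,\Lambda_0$ are spanned respectively by the families

$$(A^\varepsilon_h)_{0\le h\le n},\qquad(A^\varepsilon_h)_{1\le h\le n},\qquad\Big(A^\varepsilon_h-\frac{\ell_h}{\ell_n+\varepsilon}A^\varepsilon_n\Big)_{1\le h\le n-1}.$$

For rule (3.1), divide these matrices by $\varepsilon$ and rescale them with $q=\varepsilon$. For rule (3.2), divide them by $\varepsilon^2$ and rescale them with $q=q_0$. In both cases, as $\varepsilon\to\infty$, the rescaled matrix of index $h$ converges to $(\nu_{ij}^h)_{ij}$.

So, for each non-empty family, the matrix $V$ of Lemma 3 converges to $(\nu^h)$, where $\nu=1,\dots,N$ and $h$ runs through $k$ consecutive integers in $[0,n]$. By Vandermonde's formula, the maximal minors of the limit are non-zero integers. Their moduli are at most $k!\,N^{nk}\le N^{N^2}$.

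For large $\varepsilon$, the three families are therefore independent, and we may take $\Delta=2N^{N^2}$. The inequality $q>(4N\Delta)^4$ holds for $q=\varepsilon$ large. It also holds for $q=q_0$, because $N\ge3$. Each of the three spaces is thus transversal, by Lemma 3 or because it is $0$ or $\mathbb S^m$. ∎

### 3.3. The limit of the homotopy curve

**Theorem 7.** *Let $A$ and $\ell$ be real, and assume that the set $S^*$ of minimizers of (1.1) is non-empty and bounded. For all small $\varepsilon>0$, the program defined by $(A^\varepsilon,\ell^\varepsilon)$ is strictly feasible and has a unique primal-dual optimal pair $(x_\varepsilon,Y_\varepsilon)$. This pair is critical, and $x_\varepsilon$ converges to a point of $S^*$ as $\varepsilon\to0^+$.*

*Proof.* Take a closed ball $\Omega$ containing $S^*$ in its interior. Uniformly on $\Omega$, we have $A^\varepsilon(x)-A(x)=\varepsilon I+O(\varepsilon^2)$. So for small $\varepsilon>0$,

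$$A(x)\prec A^\varepsilon(x)\preceq A(x)+2\varepsilon I\qquad(x\in\Omega).$$

In particular, the points of $S^*$ are strictly feasible for $A^\varepsilon$.

Let $x_\varepsilon$ minimize $\ell^\varepsilon$ on $\mathscr S(A^\varepsilon)\cap\Omega$. Every accumulation point of $x_\varepsilon$ lies in $\mathscr S(A)$. It also lies in $S^*$, because $\ell^\varepsilon(x_\varepsilon)\le\ell^\varepsilon(x^*)$ for $x^*\in S^*$. Hence $x_\varepsilon$ is interior to $\Omega$ for small $\varepsilon$, and by convexity it is a global minimizer.

By strict feasibility, the dual optimum is attained and there is no duality gap. The primal-dual optimal pairs therefore form a non-empty convex set of critical pairs. For small $\varepsilon>0$ this set is finite by Theorem 6, so it is a single point. Finally, $\varepsilon\mapsto x_\varepsilon$ is bounded and semialgebraic, so it has a limit at $0$. ∎

Consequently, (3.1) can replace the generic choices in the algorithm DegenerateSDP of Henrion, Naldi and Safey El Din (2021). The limits of the critical points form a set of at most $\sum_r\delta(n,m,r)$ points, and this set contains a minimizer.

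The assumption on $S^*$ holds for generic $\ell$ whenever the infimum is finite. It also holds for $\ell(x)=\operatorname{tr}(A(x)-A_0)$ whenever $\mathscr S(A)\ne\emptyset$ and $A_1,\dots,A_n$ are independent. So the rule finds a point in every non-empty spectrahedron, once redundant variables are removed.

We do not prove that the critical pairs are simple or strictly complementary. For this reason, we make no claim about running times based on Newton lifting.

**Remark 8.** Lemma 1 does not require symmetry, and the proof of Lemma 3 applies to rectangular matrices with all entries as positions. Number the entries by distinct positive integers $\nu_{ij}$, consecutively from $1$. Then, for an integer $q$ of polynomial bit size, the matrices $(q^{ij}\nu_{ij}^h)$, $0\le h<k$, span a space transversal to every non-zero rank stratum. This is an explicit Bertini theorem for determinantal varieties, in every format and dimension.

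## 4. Homotopies acting on the constant matrix

We now keep $A_1,\dots,A_n$ fixed, as the perturbation $A+\varepsilon B$ and the rule of Charnes both do. Let $B(\varepsilon)$ be a real symmetric polynomial matrix of size $m$ with $B(0)=0$. We call it *universal* if, for every real pencil $A$ of size $m$ in any number of variables, $A+B(\varepsilon)$ is regular for all but finitely many $\varepsilon$.

### 4.1. The degree of a universal homotopy

The degree of the rule of Charnes equals the number of perturbed coefficients. For SDP, the degree needed is of the order of the square of that number.

**Theorem 9.** *Put $s=\lfloor m/2\rfloor$, $K=\binom{s+1}2-1$ and $a=\lfloor K/4\rfloor$.*

1. *There is a universal $B(\varepsilon)$ with rational coefficients, with $B'(0)\succ0$, and of degree at most $\lfloor(N+1)^2/4\rfloor+1$.*
2. *If $B(\varepsilon)$ has degree less than $a^2-2$, there is a real pencil $A$ such that $A+B(t)$ is regular for no real $t$. Regularity fails at a point of the spectrahedron $\mathscr S(A+B(t))$.*

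*In particular, the least degree of a universal perturbation is $\Theta(m^4)$.*

*Proof.* (1) We use a dimension count in the manner of Heintz and Schnorr (1980). Regularity depends only on the affine space $A_0+L$, where $L=\operatorname{span}(A_1,\dots,A_n)$. If $\dim L=k$, this space is the graph of an affine map from $k$ of the coordinates to the others. It is thus defined over a field $\mathbb F$ whose transcendence degree over $\mathbb Q$ is at most

$$(k+1)(N-k)\le(N+1)^2/4.$$

The pencil $A+C$ is irregular exactly when the class of $A_0+C$ is a critical value of the projection of some rank stratum to $\mathbb S^m/L$. By Sard's theorem, all such $C$ are zeros of a non-zero polynomial $F$ with coefficients in $\mathbb F$.

Let $D=\lfloor(N+1)^2/4\rfloor+1$. Take $B(\varepsilon)=\sum_{h=1}^D\varepsilon^hB_h$, where the $DN$ entries of the $B_h$ are algebraically independent over $\mathbb Q$. The entries of $B(1),\dots,B(D)$ are then algebraically independent too.

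Suppose that, for some complex pencil $A$, the pencil $A+B(\varepsilon)$ is irregular for infinitely many $\varepsilon$. Then $F(B(\varepsilon))$ vanishes identically, so each of $B(1),\dots,B(D)$ is a zero of $F$. Comparing transcendence degrees gives

$$DN\le(N+1)^2/4+D(N-1),$$

which contradicts the choice of $D$.

The tuples $(B_1,\dots,B_D)$ that fail for some complex pencil form a constructible set defined over $\mathbb Q$. We have shown that it misses a generic point, so it lies in a proper algebraic subset. Choose a rational tuple outside this subset with $B_1\succ0$.

(2) We may assume $a\ge2$. Define the $m\times s$ matrices

$$P(\tau)=\begin{pmatrix}I_s\\ \tau I_s\end{pmatrix},\qquad Q(t)=\begin{pmatrix}-tI_s\\ I_s\end{pmatrix},$$

with a zero row appended when $m$ is odd. They satisfy $Q(t)^TP(\tau)=(\tau-t)I_s$.

Let $S(\tau)$ be a polynomial with values in the $K$-dimensional space of real traceless symmetric $s\times s$ matrices. Put $Y(\tau)=P(\tau)S(\tau)P(\tau)^T$ and impose

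$$\langle B(\tau),Y(\tau)\rangle=0,\qquad\langle B'(\tau),Y(\tau)\rangle=0.\tag{4.1}$$

These are two linear equations in $S$ whose coefficients have degree at most $\deg B+2<a^2$. By Lemma 4, they have a solution of degree $2a-2$ with linearly independent coefficients. Fix such a solution.

Let $M$ be the real span of the coefficients of $Y(\tau)$. Define $A$ by taking $A_0=0$ and a basis $A_1,\dots,A_n$ of $M^\perp$. This pencil does not depend on $t$.

Fix $t\in\mathbb R$. The polynomial $p(\tau)=\langle B(t),Y(\tau)\rangle$ has degree at most $2a$. The first equation of (4.1) gives $p(t)=0$. Differentiating it and using the second gives $p'(t)=0$. Hence

$$p(\tau)=(\tau-t)^2g(\tau),\qquad\deg g\le2a-2.$$

Since the coefficients of $S$ are independent, there is a real symmetric matrix $W$ with $\langle W,S(\tau)\rangle=g(\tau)$ for all $\tau$. Since they are traceless, we may add a multiple of $I_s$ to $W$ and assume $W\succ0$. The matrix $X=Q(t)WQ(t)^T$ is positive semidefinite, and for all $\tau$,

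$$\langle X,Y(\tau)\rangle=(\tau-t)^2\langle W,S(\tau)\rangle=\langle B(t),Y(\tau)\rangle.$$

Thus $X-B(t)\in M^\perp$, that is, $X=A(x)+B(t)$ for some real $x$.

Moreover $XY(t)=0$, and $Y(t)\in M$ is orthogonal to $A_1,\dots,A_n$. Finally $Y(t)\ne0$, because the independence of the coefficients of $S$ gives $S(t)\ne0$. So regularity fails at the feasible point $x$. ∎

### 4.2. Monomial perturbations

The literal analogue of the rule of Charnes puts one power of $\varepsilon$ in each entry. To treat it we use the following theorem of Kane, Lovett and Rao (2019): a set of permutations of $\{1,\dots,s\}$ in which no quotient $\pi^{-1}\sigma$ is a single non-trivial cycle has $O(s!/2^{s/2})$ elements.

**Proposition 10.** *If $B(\varepsilon)$ is universal and $B_{ij}=\varepsilon^{w_{ij}}$ for all $i\ne j$, then $\deg B=\Omega(2^{m/4}/m)$.*

*Proof.* We first show that no simple cycle $i_1,\dots,i_{2h}$, with $h\ge2$ and indices taken cyclically, satisfies $\sum_k(-1)^kw_{i_ki_{k+1}}=0$. If one did, there would be integers $b_i$ with $b_i+b_j=w_{ij}$ on each of its edges. For $\varepsilon\ne0$, put $v_i=\varepsilon^{b_i}$ on the cycle and $v_i=0$ elsewhere.

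Let $A$ parametrize the symmetric matrices that vanish on the edges of the cycle. Then $vv^T=A(x)+B(\varepsilon)$ for some $x$. Let $Y$ be the symmetric matrix supported on these edges with

$$Y_{i_ki_{k+1}}=\frac{(-1)^k}{v_{i_k}v_{i_{k+1}}}.$$

It is non-zero, orthogonal to $A_1,\dots,A_n$, and satisfies $Yv=0$. This contradicts universality.

Now let $s=\lfloor m/2\rfloor$, and give a permutation $\pi$ of $\{1,\dots,s\}$ the weight $\sum_iw_{i,s+\pi(i)}$. Two permutations of equal weight whose quotient is a single cycle would produce a cycle as above. So each weight is taken $O(s!/2^{s/2})$ times. There are at most $s\deg B$ weights, and the bound follows. ∎

The perturbation of Theorem 9(1) is not explicit. We leave open whether a universal $B(\varepsilon)$ of polynomial degree can be constructed in deterministic polynomial time.

## 5. Examples

**Example 11.** Two direct transpositions of classical rules fail. First, take $B_{ij}=\varepsilon^{\nu_{ij}}$ off the diagonal, with any diagonal entries. For $m\geq4$,

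$$\nu_{13}+\nu_{24}=4+8=7+5=\nu_{14}+\nu_{23}.$$

By the proof of Proposition 10, this rule does not regularize the pencil whose entries $(1,3),(1,4),(2,3),(2,4)$ are zero and whose other entries are free.

Second, omit the factors $q^{ij}$ and keep only the Vandermonde coefficients. The matrix $G_1(0)$ has all entries equal to $1$. The symmetric matrices $Y$ with $G_1(0)Y=0$ form a space of dimension $\binom m2$. When $n<\binom m2$, a non-zero element of this space is orthogonal to the other $n$ matrices of the pencil. So $G_1$ is not regular, although its coefficients are in general position in the sense of linear programming.

**Example 12.** The exponent $1/2$ in Lemma 1 is optimal. The matrices

$$X=\begin{pmatrix}1&q^{3/2}\\ q^{3/2}&q^3\end{pmatrix},\qquad Y=\begin{pmatrix}1&-q^{-3/2}\\ -q^{-3/2}&q^{-3}\end{pmatrix}$$

are positive semidefinite and satisfy $XY=0$. We have $\|\hat X\|=q^{-1/2}$ and $\|\check Y\|=q$. Therefore $|X_{ij}Y_{ij}|=1=q^{-1/2}\|\hat X\|\,\|\check Y\|$ at every entry.
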